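\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\texttt{max}}}

\title{The Shuffled Priority System: Optimal Sequencing of Composite Transactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monotone Priority System lets a smart contract move a transaction forward in a block when the transaction's root call belongs to that contract. We ask how much of this priority can be kept by a transaction that reaches several contracts with sequencing preferences. Certainty is impossible in general, so we allow lotteries, and we study a Monotone Priority System that reweights the contracts at random in each block. If two transactions each reach $k$ such contracts, and the contracts they share agree on their order, the system follows that order with probability at least $k/(2k-1)$. We prove that when the numbers of contracts and of priority ranks are unrestricted, no randomized rule guarantees more, even if it sees the whole block and ignores monotonicity. In the same setting we find the exact optimal guarantee for every pattern of overlap and disagreement, averaged over which of the two transactions the majority favors. The system attains all of these optima at once. Among rules that always honor the priority of single-contract transactions, its guarantee is the only one that does so. With only two ranks per contract, the best guarantee is still $1/2+\Theta(1/k)$.
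\end{abstract}

\section{Introduction}

\subsection{Composite Transactions}

Blockchain applications often care about the order of the transactions that reach them. The standard example is an order book that wants cancellations to run ahead of fills. Durvasula \cite{Dur26} proposed the Monotone Priority System for this purpose. Every function call receives an integer priority, no call may have a higher priority than a call it references, and a block is sorted by the priorities of its root calls.

This system treats low and high priorities differently. A low priority is inherited by every transaction that references the call. A high priority is promised only to a transaction that makes the call at its root. Consider a market maker who, in one transaction, cancels an order on an exchange $x$ and adjusts a loan with a lender $y$. The transaction's priority is at most the smaller of the two priorities involved. If $y$ happens to use lower integers than $x$, the transaction lands behind all of the fills on $x$. Yet $x$ wants it to go first, and $y$ has no stake in the comparison. This suggests the question that we answer here:
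\begin{quote}
\emph{How much of a call's high priority can survive composition, and does monotonicity give away more of it than is necessary?}
\end{quote}

The closest earlier work is that of Canidio \cite{Can26}, from whom we borrow the term \emph{opinionated} for a contract with sequencing preferences. He gives a deterministic rule that protects transactions touching a single opinionated contract, as well as ``gated'' transactions that no attacker can outrank. He also shows why other transactions cannot be protected with certainty: contracts may disagree, and even their unanimous comparisons may form a cycle. The guarantees in \cite{Dur26,Can26} are thus all or nothing. We determine the probability with which the remaining comparisons can be honored.

\subsection{Shuffled Priorities}

We let each opinionated contract rank its own calls, and leave it to the protocol to decide how the ranks of different contracts compare.

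\begin{mdframed}
\begin{center}\textbf{The Shuffled Priority System}\end{center}
\begin{enumerate}
\item For each transaction and each opinionated contract, record the worst rank among that contract's calls in the transaction's trace. Rank $1$ is best. Record $0$ if there is no such call.
\item Draw a uniformly random order of the opinionated contracts.
\item Sort the transactions lexicographically by their records, smallest first.
\end{enumerate}
\end{mdframed}

This is random serial dictatorship \cite{Gib77,ABB13}, in which a contract puts first the transactions that do not touch it. It is also closely related to MinHash \cite{Bro97}. A different serial dictatorship for incomplete rankings appears in \cite{CKV15}, where the goal is to recover a ground truth. The rule is therefore of a familiar kind, and our contribution is to prove that it cannot be improved.

\subsubsection{Guarantees}

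Every draw is a Monotone Priority System. Suppose that $a$ opinionated contracts are touched only by a transaction $t$ and $b$ only by a transaction $t'$. Suppose that of those touched by both, $f$ favor $t$ and $g$ favor $t'$. Then $t$ goes first with probability
\[
\frac{b+f}{a+b+f+g}.
\]
When both transactions touch $k$ opinionated contracts and $f>g=0$, this is at least $k/(2k-1)$. In addition, if $t$ touches $k$ opinionated contracts and $x$ is one of them, then with probability at least $1/k$ it precedes \emph{all} of the transactions over which $x$ favors it.

\subsubsection{Costs}

Building a block still amounts to sorting, but it now needs a source of randomness. If opinionated contracts do not call one another, every draw satisfies all of the constraints that \cite{Dur26} grants. If they do, some of those constraints hold only with the probabilities above. This loss is unavoidable: a rule that keeps all of them with certainty has guarantee zero for some unanimous comparisons between transactions that touch two contracts each.

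\subsection{Alternate Designs}

Many other lotteries are available. One could add up random scores, solve an optimization problem over the whole block, or let a caller outrank its callee. We compare the Shuffled Priority System with all of them, measuring each by its worst case over instances and blocks.

\paragraph{Optimality.} Take any $a,b$ and any $f\ge g$ with $f\ge1$, and average a rule's guarantee over which of the two transactions the majority favors. If the numbers of contracts and ranks are unrestricted, this average is at most
\[
\frac12+\frac{f-g}{2(a+b+f+g)}.
\]
The Shuffled Priority System meets the bound in every case. In this sense monotonicity costs nothing.

\paragraph{Uniqueness.} In the same setting, suppose that a rule meets all of these bounds and always honors the priority of single-contract transactions. Then it has the same guarantee as the Shuffled Priority System in each of these cases. The proof shows that, on a hard instance, the rule must place almost every composite transaction near its last constituent call. The minimum rule behind monotone priorities is thus forced, although we never assume monotonicity.

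\paragraph{Two ranks.} The exact bound uses contracts with very many ranks. If each contract only distinguishes ``cancel'' from ``fill'', the best guarantee for unanimous comparisons between transactions that touch at most $k$ opinionated contracts is still $1/2+\Theta(1/k)$.

\medskip
The optimality proof reduces an arbitrary block order to a hash function. The reduction sets Hilbert's inequality against the dyadic decomposition of a linear order. The logarithmic gap between the two goes back to work on triangular truncation \cite{KP70}. Multiscale instances and the bucketing of orders have been used for Maximum Acyclic Subgraph \cite{CMM07,GMR08}. We then use the optimality of MinHash, forms of which are due to Bavarian et al.\ \cite{BGH20} and to Moulton and Jiang \cite{MJ18}. We need that tool for exact set sizes and arbitrary hash values, so we include a proof. Its first step is a best-response argument like that of \cite{BGH20}, which is also familiar from reduced-form auctions \cite{Bor91}. The two-rank bound uses chaining with truncation, in the manner of \cite{Oss87}.

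Section \ref{sec:model} sets up the model. Section \ref{sec:main} establishes the guarantees of the system (Theorem \ref{thm:sat}), their optimality (Theorem \ref{thm:opt}), and their uniqueness (Theorem \ref{thm:uni}). Section \ref{sec:two} treats two ranks (Theorem \ref{thm:two}), and Section \ref{sec:dis} discusses extensions and limits.

\section{Model}\label{sec:model}

\subsection{Calls, Contracts, and Ranks}

We use the definitions of \cite{Dur26}, but none of its theorems. There is a finite set $\C$ of calls, a finite set $\X$ of contracts, and a parent map $p:\C\to\X$. Each call references a set of calls, and its trace $\tr(c)$ consists of the calls reachable from $c$ by one or more references. The contracts have a deployment order, and no call references a call of a later contract. A transaction is identified with its root call. A \emph{Monotone Priority System} is a map $\lambda:\C\to\mathbb Z_{\le\lmax}$ with $\lambda(c)\le\lambda(c')$ whenever $c'\in\tr(c)$.

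An \emph{instance} also specifies a set $O\subseteq\X$ of opinionated contracts, an integer $L$, and a \emph{rank} $\rho(c)\in[L]=\{1,\dots,L\}$ for each call with $p(c)\in O$. For $x\in O$ and $t\in\C$, let
\[
\rho_x(t):=\max\{\rho(c)\mid c\in\{t\}\cup\tr(t),\ p(c)=x\},
\]
with $\rho_x(t):=0$ if there is no such call. We require $\rho_{p(c)}(c)=\rho(c)$ whenever $p(c)\in O$, so that no call outranks a call of the same contract in its trace. The transaction $t$ \emph{touches} the contracts in $S(t):=\{x\in O\mid\rho_x(t)>0\}$. An instance is \emph{flat} if $S(c)=\{p(c)\}$ whenever $p(c)\in O$.

We say that $x$ \emph{favors} $t$ over $t'$ if $0<\rho_x(t)<\rho_x(t')$. The rights system $\R^*$ of \cite{Dur26}, applied to these rankings, imposes the constraint $t\succ_x t'$ exactly when $x$ favors $t$ over $t'$ \emph{and} $p(t)=x$. Our subject is what remains when the second condition is dropped.

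\begin{definition}[Pattern]
The pair $(t,t')$ has \emph{pattern} $(a,b,f,g)$ if $|S(t)\setminus S(t')|=a$, $|S(t')\setminus S(t)|=b$, exactly $f$ contracts favor $t$ over $t'$, and exactly $g$ favor $t'$ over $t$. Any other shared contract is \emph{tied}. The pair is \emph{unanimous} if $f\ge1$ and $g=0$. Throughout, $m:=f+g$ and $n:=a+b+m$.
\end{definition}

\subsection{Sequencing Rules and Guarantees}

A \emph{block} is a set of transactions. A \emph{sequencing rule} maps each instance and block to a probability distribution over linear orders of the block. We place no computational or structural restriction on it.

\begin{definition}[Guarantee]
The \emph{guarantee} $q(a,b,f,g)$ of a rule is the infimum of $\Pr[t\text{ precedes }t']$ over all instances, all blocks, and all pairs $(t,t')$ in the block with pattern $(a,b,f,g)$.
\end{definition}

One axiom will be used, and only for uniqueness. Both the Monotone Priority System, for root calls, and the rule of \cite{Can26} are designed to provide this kind of protection.

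\begin{axiom}[Single-Contract Priority]
If $S(t)=\{x\}$ and $x$ favors $t$ over $t'$, then $t$ precedes $t'$ with probability one in every block that contains both.
\end{axiom}

\section{An Optimal Sequencing Rule}\label{sec:main}

For a bijection $\theta:O\to\{0,\dots,|O|-1\}$, define
\[
\lambda_\theta(t):=\lmax-\sum_{x\in O}\rho_x(t)\,(L+1)^{\theta(x)}.
\]
The \emph{Shuffled Priority System} draws $\theta$ uniformly and sorts the block by decreasing $\lambda_\theta$, breaking ties arbitrarily. The integer need not be written out, since $\lmax-\lambda_\theta(t)$ has only $|S(t)|$ nonzero digits in base $L+1$.

\subsection{Satisfaction}

\begin{theorem}\label{thm:sat}
The Shuffled Priority System has the following properties.
\begin{enumerate}
\item Every $\lambda_\theta$ is a Monotone Priority System.
\item If $(t,t')$ has pattern $(a,b,f,g)$ with $n\ge1$, then $t$ precedes $t'$ with probability $(b+f)/n$.
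\item If $x\in S(t)$, then with probability at least $1/|S(t)|$, $t$ precedes every transaction over which $x$ favors it. In particular, Single-Contract Priority holds.
\item On a flat instance, every draw satisfies all constraints of $\R^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $c'\in\tr(c)$, then $\rho_x(c')\le\rho_x(c)$ for every $x$, which gives (1). The numbers $\rho_x(t)$ and $\rho_x(t')$ differ for exactly $n$ contracts, and the one with the largest $\theta$ decides the order. It is uniform among the $n$, and $t$ has the smaller digit at $b+f$ of them. This gives (2).

With probability $1/|S(t)|$, $x$ has the largest $\theta$ in $S(t)$. In that event all digits of $t$ above position $\theta(x)$ are zero, so $t$ precedes every $t'$ with $\rho_x(t')>\rho_x(t)$. This gives (3). On a flat instance, $t\succ_x t'$ implies $S(t)=\{x\}$, so (4) follows from (3).
\end{proof}

The next proposition shows that randomness is needed, that (4) cannot be extended to all instances without losing (2), and that (3) is tight. The cycle in its first part is from \cite{Can26}.

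\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item Every deterministic rule has $q(1,1,1,0)=0$.
\item A rule that always satisfies all constraints of $\R^*$ has $q(1,b,1,0)=0$ for every $b\ge0$.
\item For no $k\ge 2$ can a rule guarantee the event in Theorem \ref{thm:sat}(3) with probability above $1/k$ for all $t$ with $|S(t)|=k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Below, transactions named $t$ or $t_i$ belong to a contract that is not opinionated.

(1) For $i\in\mathbb Z/3$, let $t_i$ reference a rank $1$ call of $x_i$ and a rank $2$ call of $x_{i-1}$. Each $(t_i,t_{i+1})$ has pattern $(1,1,1,0)$, and every linear order reverses one of these pairs.

(2) Let $x$ have calls $c_1,c_2,c_3$ and let $y$ have calls $d_1,d_2$, ranked by their indices. Let $d_1$ reference $c_3$, let $c_2$ reference calls of $b$ further opinionated contracts, and let $t$ reference $c_1$ and $d_2$. Then $c_2\succ_x d_1\succ_y t$. So $c_2$ precedes $t$ in the block $\{t,c_2,d_1\}$, although $(t,c_2)$ has pattern $(1,b,1,0)$.

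(3) For $i\in[k]$, let $t_i$ reference a rank $1$ call of $x_i$ and rank $2$ calls of all $x_j$ with $j\in[k]\setminus\{i\}$. Then $x_i$ favors $t_i$ over every other $t_j$, and some $t_i$ comes first with probability at most $1/k$.
\end{proof}

\subsection{Optimality}

All of our upper bounds use the following flat instance $I(N,L,n)$. There are $N$ opinionated contracts. Contract $x$ has $L$ \emph{basic calls} $(x,1),\dots,(x,L)$, where $(x,\ell)$ has rank $\ell$ and no references. One more contract, which is not opinionated, has a call for every nonempty multiset of at most $n$ basic calls, referencing the members of that multiset. We call these \emph{bundles}. The block consists of all bundles, of which there are at most $(NL+1)^n$.

\begin{theorem}[Optimality]\label{thm:opt}
For every sequencing rule, all $a,b\ge0$, and all $f\ge g\ge 0$ with $f\ge1$,
\[
q(a,b,f,g)+q(b,a,f,g)\le1+\frac{f-g}{n}.
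\]
This remains true if $q$ is defined using only flat instances and pairs with no tied contract. The Shuffled Priority System attains equality in every case.
\end{theorem}

\begin{proof}
Equality for the Shuffled Priority System follows from Theorem \ref{thm:sat}(2), since $(b+f)+(a+f)=n+f-g$. We prove the bound through six lemmas. The first three concern hashing, and the last three reduce sequencing to hashing. All functions below are measurable, and $M,A,B$ denote sets of $m,a,b$ points of $[0,1]$, with all $n$ points independent and uniform.

\begin{lemma}\label{lem:decline}
Let $a,b\ge1$ and $e:=(a+b)/a$. Consider a rule that, given a set of $a+1$ points, either selects one of them or declines. Let $w(z)$ be the probability that it selects $z$ from $A\cup\{z\}$, and let $d(z)$ be the probability that it declines on this set. Then for uniform $z$,
\[
(a+b+1)\,\E[w(z)^e]+\E[d(z)^e]\le1.
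\]
\end{lemma}

\begin{proof}
Sort $[0,1]$ by $w$, breaking ties by the usual order, and let $u(z)$ be the quantile of $z$ in this order. Then $u(z)$ is uniform. Consider the rule that declines on the same sets and otherwise selects the point with the largest $u$, and let $w_*$ be its selection probability. For any bounded $\phi$, the quantity $(a+1)\E[w\phi]$ is the expected value of $\phi$ at the selected point, counted as zero when the rule declines. Hence $\E[w\cdot w^{e-1}]\le\E[w_*\cdot w^{e-1}]$, and H\"older's inequality gives $\E[w^e]\le\E[w_*^e]$. It suffices to treat $w_*$.

Let $V$ be the largest value of $u$ on $A$. Since $V^a$ is uniform, every event $\mathcal E$ determined by $A$ satisfies
\begin{equation}\label{eq:bathtub}
\Pr[\mathcal E]^e=e\int_0^{\Pr[\mathcal E]}v^{b/a}\,dv\le e\,\E[V^b;\mathcal E].
\end{equation}
Let $U_1>U_2$ be the two largest values of $u$ on $A\cup\{z\}$, let $\Gamma$ be the event that the rule declines, and put
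\[
\alpha_1:=\frac{\E[U_1^b;\Gamma]}{a+1},\qquad \alpha_2:=\frac{e\,\E[U_2^b;\Gamma]}{a+1}.
\]
Given the set $A\cup\{z\}$, the point $z$ has the largest $u$ with probability $1/(a+1)$. In that case $V=U_2$, and otherwise $V=U_1$. For each $z$, apply \eqref{eq:bathtub} to $\Gamma$ and to $\{V<u(z)\}\setminus\Gamma$, and then average over $z$. This gives
\begin{align}
\E[d^e]&\le e\,\E[V^b;\Gamma]=(a+b)\alpha_1+\alpha_2,\label{eq:one}\\
\E[w_*^e]&\le e\,\E[V^b;V<u(z)]-\alpha_2=\frac1{a+b+1}-\alpha_2.\label{eq:two}
\end{align}
Also $w_*\le u^a$, so $w_*^{e-1}\le u^b$ and
\begin{equation}\label{eq:three}
\E[w_*^e]\le\E[w_*u^b]=\frac{\E[U_1^b]}{a+1}-\alpha_1=\frac1{a+b+1}-\alpha_1.
\end{equation}
Add \eqref{eq:one}, \eqref{eq:two}, and $a+b$ times \eqref{eq:three}.
\end{proof}

\begin{lemma}\label{lem:select}
If $\sigma$ and $\sigma'$ each select a member of the set they are given, then
$\Pr[\sigma(M\cup A)=\sigma'(M\cup B)]\le m/n$.
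\end{lemma}

\begin{proof}
If $b=0$, agreement requires $\sigma(M\cup A)\in M$, which has probability $m/n$ by symmetry. The case $a=0$ is the same, so assume $a,b\ge1$. Write $M=Y\cup\{z\}$, and let $\zeta$ be the probability that both select $z$. By symmetry, the probability of agreement is $m\zeta$, and the probability of agreement on a point of $Y$ is $(m-1)\zeta$.

Fix $Y$. Regard $\sigma$ as a rule on sets of $a+1$ points that declines whenever it selects from $Y$, and let $w,d$ be as in Lemma \ref{lem:decline}. Define $w',d'$ from $\sigma'$ in the same way. Given $Y$ and $z$, the two selections are independent, so $\zeta=\E[ww']$ and $(m-1)\zeta\le\E[dd']$.

The exponents $e=(a+b)/a$ and $e'=(a+b)/b$ are conjugate. Apply Young's inequality $vv'\le v^e/e+(v')^{e'}/e'$ to both products. Then apply Lemma \ref{lem:decline} to $\sigma$, and with $a,b$ exchanged to $\sigma'$. We obtain
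\[
n\zeta\le(a+b+1)\E[ww']+\E[dd']\le1/e+1/e'=1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hash}
For every $\varepsilon>0$ there is a $\delta>0$, depending only on $\varepsilon,a,b,m$, with the following property. If $\phi$ and $\psi$ take values in a finite set and $\Pr[\phi(M\cup A)=\beta]+\Pr[\psi(M\cup B)=\beta]\le\delta$ for every value $\beta$, then
\[
\Pr[\phi(M\cup A)=\psi(M\cup B)]\le m/n+\varepsilon.
\]
\end{lemma}

\begin{proof}
For a set $D$ of at most $m$ points, let $W_\beta(D)$ be the sum of the probabilities that $\phi$ and $\psi$ take the value $\beta$ when $D$ is completed to the required size by independent uniform points. Then $\sum_\beta W_\beta(D)=2$, and adding uniform points to $D$ preserves the expectation of $W_\beta$.

Choose $\eta\in(0,1)$ with $(1+2\cdot4^n)\eta\le\varepsilon$. Put $\eta_j:=\eta^{3^{m-j}}$ for $0\le j\le m$, and $\delta:=\eta_0$. Call $D$ \emph{$\beta$-heavy} if $W_\beta(D)>\eta_{|D|}$. A \emph{$\beta$-kernel} is an inclusion-minimal $\beta$-heavy set. Kernels are nonempty by the choice of $\delta$.

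Fix two incomparable subsets $D_1,D_2$ of the $n$ random points, each of size at most $m$, and let $D_0:=D_1\cap D_2$ have size $j$. If both are $\beta$-kernels, then $W_\beta(D_0)\le\eta_j$, while $W_\beta(D_1)$ and $W_\beta(D_2)$ exceed $\eta_{j+1}$. Given $D_0$, the sets $D_1$ and $D_2$ are independent. By Markov's inequality, the conditional probability that this happens for some $\beta$ is at most
\[
\sum_{\beta:\,W_\beta(D_0)\le\eta_j}\left(\frac{W_\beta(D_0)}{\eta_{j+1}}\right)^2\le\frac{2\eta_j}{\eta_{j+1}^2}\le2\eta.
\]
So, except with probability $2\cdot4^n\eta$, the set $M\cup A\cup B$ contains at most one $\beta$-kernel for each $\beta$. Moreover, $\phi$ and $\psi$ are independent given $M$. Hence the probability that they agree on a value $\beta$ for which $M$ is not $\beta$-heavy is at most $\eta$.

Let $\sigma(T)$ be the smallest point of $T$ that lies in a $\phi(T)$-kernel contained in $T$, or the smallest point of $T$ if there is no such kernel. Define $\sigma'$ from $\psi$ in the same way. Outside the two exceptional events, if $\phi$ and $\psi$ agree on $\beta$, then there is exactly one $\beta$-kernel among the $n$ points and it lies in $M$. Then $\sigma$ and $\sigma'$ agree, and Lemma \ref{lem:select} finishes the proof.
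\end{proof}

We now turn to sequencing. Fix $\varepsilon>0$, take $\delta$ from Lemma \ref{lem:hash}, and fix $N\ge\max(4n/\delta,\,n^2/\varepsilon)$. We use the instance $I(N,L,n)$ with $L\to\infty$. Fix a linear order of its block. All asymptotic bounds below are uniform over this order.

Let $h_L:=\sum_{i\le L}1/i$. A \emph{ticket} is a triple $(x,\ell^+,\ell^-)$, in which $x$ is uniform in $[N]$ and, independently, the ranks $\ell^+<\ell^-$ are drawn with probability
\[
\frac1{Z\,(\ell^--\ell^+)},\qquad\text{where } Z:=\sum_{1\le\ell<\ell'\le L}\frac1{\ell'-\ell}=L(h_L-1).
\]
Partition $[0,1]$ so that a uniform point encodes a ticket. The sets $M,A,B$ then give $n$ independent tickets, and we index those of $M$ by $[m]$. For $s\in\{+,-\}^m$, define two bundles $t_s$ and $t'_s$ as follows.
\begin{itemize}
\item Ticket $i$ of $M$ gives $(x_i,\ell_i^{s_i})$ to $t_s$ and $(x_i,\ell_i^{-s_i})$ to $t'_s$.
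\item Each ticket of $A$ gives its call $(x,\ell^+)$ to $t_s$.
\item Each ticket of $B$ gives its call $(x,\ell^-)$ to $t'_s$.
\end{itemize}
For a set $\mathcal E$ of pairs of bundles, identify the signs with $\pm1$ and expand
\[
H_{\mathcal E}(s):=\Pr[(t_s,t'_s)\in\mathcal E]=\sum_{D\subseteq[m]}\widehat H_{\mathcal E}(D)\prod_{i\in D}s_i.
\]
We omit the subscript when $\mathcal E$ is the relation ``strictly precedes''. Let $\nu$ and $\nu'$ be the laws of the bundles formed by $m+a$ and by $m+b$ independent uniform basic calls.

\begin{lemma}\label{lem:rect}
Let $L\ge4$ and $\gamma:=\pi/(2(h_L-1))$. For all sets $F,G$ of bundles and all $D\subseteq[m]$,
\[
|\widehat H_{F\times G}(D)|\le2^n\gamma^{|D|}\sqrt{\nu(F)\,\nu'(G)}.
\]
\end{lemma}

\begin{proof}
Let $P$ and $Q$ be the $L\times L$ matrices with zero diagonal and off-diagonal entries
\[
P_{\ell\ell'}=\frac1{2Z|\ell'-\ell|},\qquad Q_{\ell\ell'}=\frac1{2Z(\ell'-\ell)}.
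\]
The two basic calls given out by ticket $i$ of $M$ have joint law $N^{-1}\mathrm{Id}_N\otimes(P+s_iQ)$. The matrix $P$ is symmetric with row sums at most $h_L/Z\le2/L$, so $L\|P\|\le2$. Hilbert's inequality \cite{HLP52} states that the matrix with zero diagonal and entries $1/(\ell'-\ell)$ has operator norm at most $\pi$. So $L\|Q\|\le\gamma$.

Give the set of basic calls the uniform probability measure. As bilinear forms on $L^2$ of this measure, $N^{-1}\mathrm{Id}_N\otimes P$ and $N^{-1}\mathrm{Id}_N\otimes Q$ have norms $L\|P\|$ and $L\|Q\|$. The call given out by a ticket of $A$ or $B$ has density at most $Lh_L/Z\le2$, so taking its expectation is a linear form of norm at most $2$.

The coefficient $\widehat H_{F\times G}(D)$ is the value, on the indicators of $F$ and $G$, of the tensor product of these forms, with $Q$ used at the coordinates in $D$ and $P$ at the other coordinates of $M$. Norms multiply under tensor products, and the indicators have $L^2$ norms $\sqrt{\nu(F)}$ and $\sqrt{\nu'(G)}$.
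\end{proof}

The next lemma says that the shared contracts act additively. Write $+$ and $-$ for the two constant sign vectors.

\begin{lemma}\label{lem:linear}
For every $s$, \ $H(s)-H(-s)=\dfrac{\sum_is_i}{m}\,\bigl(H(+)-H(-)\bigr)+o(1)$.
\end{lemma}

\begin{proof}
Write the positions in the block in binary, using $O(\log L)$ digits. Let $F_v$ be the set of bundles whose position begins with the string $v$. The relation ``strictly precedes'' is the disjoint union of the rectangles $F_{v0}\times F_{v1}$. By Cauchy--Schwarz, the sum of $\sqrt{\nu(F_{v0})\nu'(F_{v1})}$ over the strings $v$ of any one length is at most $1$. Since $\gamma=O(1/\log L)$, Lemma \ref{lem:rect} gives
\[
|\widehat H(D)|=O(\gamma^{|D|}\log L)=o(1)\qquad\text{whenever }|D|\ge2.
\]
The function $H$ is invariant under permutations of $s$, so the coefficients $\widehat H(\{i\})$ have a common value $c$. Thus $H(s)-H(-s)=2c\sum_is_i+o(1)$ for every $s$, including $s=+$.
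\end{proof}

\begin{lemma}\label{lem:unanimous}
$H(+)-H(-)\le m/n+\varepsilon+o(1)$.
\end{lemma}

\begin{proof}
Give each bundle $t$ the mass $\Pr[t_+=t]+\Pr[t'_+=t]$. Each term is at most $n/N$, because the contract of the first ticket must appear in $t$. So each mass is at most $\delta/2$, and the total is $2$. Cut the ordered block into consecutive intervals, closing an interval as soon as its mass exceeds $\delta/2$. There are at most $4/\delta+1$ intervals, each of mass at most $\delta$.

Split ``strictly precedes'' into the set $\mathcal E_1$ of pairs in different intervals and the set $\mathcal E_0$ of pairs in the same interval. The set $\mathcal E_1$ is a disjoint union of at most $4/\delta+1$ rectangles, one for each interval. By Lemma \ref{lem:rect},
\[
H_{\mathcal E_1}(+)-H_{\mathcal E_1}(-)=O(\gamma/\delta)=o(1).
\]
The interval containing $t_+$ is a function of the set $M\cup A$, and the interval containing $t'_+$ is a function of the set $M\cup B$. So Lemma \ref{lem:hash} gives $H_{\mathcal E_0}(+)\le m/n+\varepsilon$. Finally, $H_{\mathcal E_0}(-)\ge0$.
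\end{proof}

To conclude, let $s$ have $f$ plus signs and $g$ minus signs. Since $f\ge g$, Lemmas \ref{lem:linear} and \ref{lem:unanimous} show that every order of the block satisfies
\[
H(s)-H(-s)\le\frac{f-g}{n}+\varepsilon+o(1).
\]
The $n$ tickets name distinct contracts except with probability at most $n^2/N\le\varepsilon$. When they do, $(t_s,t'_s)$ has pattern $(a,b,f,g)$ and $(t'_{-s},t_{-s})$ has pattern $(b,a,f,g)$, with no tied contract. Averaging over the order drawn by the rule, we get
\[
\E[H(s)]\ge q(a,b,f,g)-\varepsilon,\qquad \E[H(-s)]\le1-q(b,a,f,g)+\varepsilon.
\]
Combine these three inequalities, let $L\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

In particular, no rule improves on the Shuffled Priority System at one of these patterns without falling below it at the mirror pattern. We also obtain the best guarantee that is uniform in the sizes of the transactions.

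\begin{corollary}\label{cor:k}
Let $k\ge1$. Over all sequencing rules, the largest probability that can be guaranteed to every unanimous pair with $|S(t)|,|S(t')|\le k$ is exactly $k/(2k-1)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:opt} for the pattern $(k-1,k-1,1,0)$ with no tied contract. For the lower bound, toss a fair coin. On heads, run the Shuffled Priority System. On tails, run the same lexicographic sort with every record $0$ replaced by $L+1$. A unanimous pair is then ordered correctly with probability
\[
\frac12\left(\frac{b+f}{n}+\frac{a+f}{n}\right)=\frac12+\frac f{2n}\ge\frac12+\frac1{2(2k-1)}=\frac{k}{2k-1}.\qedhere
\]
\end{proof}

\subsection{Uniqueness}

The rule in Corollary \ref{cor:k} also attains equality in Theorem \ref{thm:opt}, but it is not monotone and it violates Single-Contract Priority. That axiom singles out one guarantee.

\begin{theorem}[Uniqueness]\label{thm:uni}
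Suppose that a rule satisfies Single-Contract Priority and that $q(a,0,1,0)\ge1/(a+1)$ for every $a\ge0$. Then $q(a,b,f,g)\le(b+f)/n$ for every pattern with $m\ge1$.

Consequently, if a rule satisfies Single-Contract Priority and attains equality in every case of Theorem \ref{thm:opt}, then $q(a,b,f,g)=(b+f)/n$ in every such case.
\end{theorem}

\begin{proof}
Use the instance $I(n,L,n)$ with $L\to\infty$, and write $(x,\ell)$ also for the bundle consisting of that call alone. By the axiom, with probability one, each bundle $t$ with $\rho_x(t)=\ell\ge2$ comes after $(x,\ell-1)$. In particular $(x,1),\dots,(x,L)$ appear in this order.

For $2\le\ell\le L-1$, let the \emph{window} $W(x,\ell)$ be the open real interval between the positions of $(x,\ell-1)$ and $(x,\ell+1)$. Windows of one contract whose ranks have the same parity are disjoint. Two families of disjoint intervals, of sizes $i$ and $j$, have at most $i+j$ intersecting pairs. So for $x\ne y$, at most $4L$ pairs of windows $W(x,\ell),W(y,\ell')$ intersect.

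We draw a pair $(t,t')$ with pattern $(a,b,f,g)$, independently of the order. Choose independent uniform ranks $\ell_x\in\{4,\dots,L-1\}$. Assign the $n$ roles in the pattern to the $n$ contracts uniformly at random. Each contract $x$ gives $(x,\ell_x)$ to one of the two bundles, which we call its \emph{owner}. A shared contract also gives $(x,\ell_x-2)$ to the other bundle, which it therefore favors. Thus $t'$ owns $b+f$ contracts and $t$ owns $a+g$.

Let $\mathcal G$ be the event that the $2n$ windows $W(x,\ell_x)$ and $W(x,\ell_x-2)$ are pairwise disjoint. By the count above, $\Pr[\mathcal G]=1-O(1/L)$.

For $x\in S(t)$, let $\mathcal E_x$ be the event that $t$ precedes $(x,\rho_x(t)+1)$. That pair has pattern $(|S(t)|-1,0,1,0)$, so given $t$, the event has probability at least $1/|S(t)|$. Hence the expected number of events $\mathcal E_x$ that occur is at least $1$. On the other hand, $\mathcal E_x$ places $t$ in the window $W(x,\rho_x(t))$, so on $\mathcal G$ at most one of them occurs. It follows that
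\[
\Pr[\mathcal G\text{ and some }\mathcal E_x]\ge1-n\,(1-\Pr[\mathcal G])=1-O(1/L).
\]
In this event $t$ lies in the window of one of its own calls. It also comes after the left endpoint of the window of each of its calls. As these windows are disjoint, \emph{$t$ lies in the last of them}. The same argument applies to $t'$.

Let $x^*$ be the contract for which $(x,\ell_x)$ comes last. On $\mathcal G$, the last of all $2n$ windows is $W(x^*,\ell_{x^*})$. So with probability $1-O(1/L)$, $t$ precedes $t'$ exactly when $t'$ owns $x^*$. The contract $x^*$ is determined by the order and the ranks $\ell_x$, which are independent of the roles. Therefore
\[
q(a,b,f,g)\le\Pr[t\text{ precedes }t']=\frac{b+f}{n}+O(1/L),
\]
which proves the first claim.

For the second, equality at $(a,0,1,0)$ gives $q(a,0,1,0)\ge1/(a+1)$, because $q(0,a,1,0)\le1$. The first claim then bounds the two terms in Theorem \ref{thm:opt} by $(b+f)/n$ and $(a+f)/n$. These add up to $1+(f-g)/n$, so both bounds are attained.
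\end{proof}

\section{Two Ranks}\label{sec:two}

Theorem \ref{thm:opt} can fail if the number of ranks is bounded. With $L=2$, sorting by $\sum_x\rho_x(t)$ honors the pattern $(0,0,2,1)$ with certainty, whereas the theorem allows only $2/3$. One might therefore hope that few ranks allow a much better guarantee than Corollary \ref{cor:k}. We show that they improve the advantage over a coin toss by at most a constant factor.

\begin{theorem}\label{thm:two}
There is an absolute constant $C$ with the following property. For every sequencing rule and every $k\ge2$, there is a flat instance with $L=2$, a block, and a unanimous pair $(t,t')$ in it with $|S(t)|=|S(t')|\le k$, such that
\[
\Pr[t\text{ precedes }t']\le\frac12+\frac Ck.
\]
Together with Corollary \ref{cor:k}, this shows that the best guarantee with two ranks is $1/2+\Theta(1/k)$.
\end{theorem}

\begin{proof}
Let $h:=\lfloor k/2\rfloor$, use the instance $I(N,2,2h)$, and fix an order of its block. Let $T$ be the random bundle
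\[
\{(x_1,1),\dots,(x_h,1),(y_1,2),\dots,(y_h,2)\},
\]
where the $2h$ contracts are independent and uniform. Lay the bundles along $[0,1)$ in block order, giving each an interval whose length is its probability under $T$. Let $U$ be a uniform point in the interval of $T$. Then $U$ is uniform on $[0,1)$.

Let $\mu_x$ be the law of $U$ given $x_1=x$, and put $\Delta_x(I):=\mu_x(I)-|I|$ for an interval $I$. By symmetry, $\Delta_{x_i}(I)$ is the conditional expectation of $\mathbf 1[U\in I]-|I|$ given $x_i$. These $h$ variables are orthogonal projections onto mutually orthogonal subspaces. By Bessel's inequality, for uniform $x$,
\begin{equation}\label{eq:bessel}
\E[\Delta_x(I)]=0,\qquad h\,\E[\Delta_x(I)^2]\le|I|.
\end{equation}

\begin{lemma}\label{lem:max}
There is an absolute constant $C_0$ such that, for independent uniform $y_1,\dots,y_h$,
\[
\E\Bigl[\sup_{u\in[0,1)}\sum_{i=1}^h\Delta_{y_i}([0,u))\Bigr]\le C_0.
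\]
\end{lemma}

\begin{proof}
Let $\mathcal D_j$ be the set of half-open dyadic intervals of length $2^{-j}$, and let $\tau_j:=2\cdot2^{-j/4}$. Say that $x$ is \emph{large} on $I\in\mathcal D_j$ if $\mu_x(I)>\tau_j$. No contract is large on $[0,1)$. If $x$ is large on $I$, then $\tau_j/2<\Delta_x(I)\le1$, and otherwise $|\Delta_x(I)|\le\tau_j$. By \eqref{eq:bessel} and Chebyshev's inequality, a uniform $x$ is large on $I$ with probability at most $2^{-j/2}/h$.

Let $Y_I$ be the sum of $\Delta_{y_i}(I)$ over the indices $i$ for which $y_i$ is not large on $I$. By \eqref{eq:bessel}, $|\E[Y_I]|\le2^{-j/2}$. The variable $Y_I-\E[Y_I]$ is a sum of independent centered terms, each bounded by $2\tau_j$, with total variance at most $2^{-j}$. Its fourth moment is therefore at most $3\cdot4^{-j}+4\tau_j^2\,2^{-j}$. Summing over the $2^j$ intervals gives
\begin{equation}\label{eq:small}
\E\Bigl[\max_{I\in\mathcal D_j}|Y_I|\Bigr]\le2^{-j/2}+\bigl(3\cdot2^{-j}+4\tau_j^2\bigr)^{1/4}=O(2^{-j/8}).
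\end{equation}
Let $n_I$ be the number of indices $i$ for which $y_i$ is large on $I$, and let $N_j:=\max_{I\in\mathcal D_j}n_I$. Then $N_j\le1+\sum_{I\in\mathcal D_j}\binom{n_I}2$, so
\begin{equation}\label{eq:large}
\E[N_j]\le1+2^j\cdot(2^{-j/2})^2/2=3/2.
\end{equation}

Now fix $u$, and let $J_j$ be the interval of $\mathcal D_j$ that contains $u$. The set $[0,u)$ is a disjoint union of intervals $I_j$, at most one for each $j\ge1$, where $I_j$ is the left half of $J_{j-1}$. Expand $\sum_i\Delta_{y_i}([0,u))$ accordingly. The terms in which $y_i$ is not large on $I_j$ add up to $\sum_jY_{I_j}$.

Consider an index $i$ that has some large term. Let $l\ge1$ be least such that $y_i$ is large on one of the two halves of $J_{l-1}$. Then $y_i$ is not large on $J_{l-1}$, and every $I_j$ on which it is large has $j\ge l$ and lies in $J_{l-1}$. So its large terms add up to at most $\mu_{y_i}(J_{l-1})\le\tau_{l-1}$. At most $2N_l$ indices have a given value of $l$. Hence, for every $u$,
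\[
\sum_{i=1}^h\Delta_{y_i}([0,u))\le\sum_{j\ge1}\max_{I\in\mathcal D_j}|Y_I|+2\sum_{l\ge1}\tau_{l-1}N_l.
\]
By \eqref{eq:small} and \eqref{eq:large}, the right side has expectation bounded by an absolute constant.
\end{proof}

Draw $(t',U')$ as a copy of $(T,U)$, and let $y_1,\dots,y_h$ be its rank $2$ contracts. Then draw $(t,U'')$ as a fresh copy, conditioned on its first rank $1$ contract being $y_1$. If $t$ strictly precedes $t'$, then $U''<U'$. Using the symmetry of $t'$ in $y_1,\dots,y_h$,
\[
\Pr[t\text{ strictly precedes }t']\le\E[\mu_{y_1}([0,U'))]=\frac12+\frac1h\,\E\Bigl[\sum_{i=1}^h\Delta_{y_i}([0,U'))\Bigr]\le\frac12+\frac{C_0}h.
\]
This holds for every order, and hence on average over the order drawn by the rule. The $4h-1$ contracts drawn are distinct except with probability at most $8h^2/N$. When they are, the pair is unanimous and each bundle touches $2h$ contracts. Take $N\ge8h^2k$. Then some such pair is honored with probability at most $1/2+C_0/h+1/k$, and $h\ge k/3$ completes the proof.
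\end{proof}

\section{Discussion}\label{sec:dis}

Monotonicity was introduced in \cite{Dur26} to stop users from escaping a low priority. Our results give it a second justification. Once the weights of the contracts are randomized, it also passes on as much high priority as any rule can, in the sense of Theorem \ref{thm:opt}.

\paragraph{Richer preferences.} Parts (2) and (3) of Theorem \ref{thm:sat} use only the numbers $\rho_x(t)$. They therefore hold when each contract ranks the transactions that touch it in an arbitrary way, as in \cite{Can26}. Our instances are special cases of that model, so the bounds of Theorem \ref{thm:opt} and Corollary \ref{cor:k} are exact there as well.

\paragraph{Top-ranked transactions.} Theorem \ref{thm:uni} identifies the guarantee and not the rule. For example, one may move to the front every transaction whose ranked calls all have rank $1$. This keeps monotonicity. It also keeps every guarantee with $f\ge1$, since a transaction that some contract disfavors is never moved. A cancellation across many exchanges is then certain to precede the fills, much like a gated transaction in \cite{Can26}.

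\paragraph{Adversaries.} The pairwise guarantee assumes that the two transactions are fixed before $\theta$ is revealed. The guarantee in Theorem \ref{thm:sat}(3) depends only on the order of $\theta$ within $S(t)$, so it also holds against competing transactions that are written afterwards. Neither guarantee addresses censorship, and both take traces to be static.

\paragraph{Open questions.} The instances behind Theorem \ref{thm:opt} are very large. We do not know the exact optimum for blocks of bounded size, or the best constant in Theorem \ref{thm:two}.

\end{document}
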